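\documentclass[11pt,runningheads]{llncs}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Truthful-in-Expectation Uniform Pricing:\\
Constant Turnover Loss for Escrowed Limit Orders,\\
Polylogarithmic Loss for Discrete Schedules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Truthful-in-Expectation Uniform Pricing}
\institute{}
\maketitle

\begin{abstract}
In a uniform-price auction, a user can often improve the price by withholding
quantity. Recent work on batch auctions with an automated market maker (AMM)
removes this incentive for every random seed. The cost is a volume loss of the
order of the square root of the market size, and that order is optimal.

We show that almost all of this cost disappears if truthfulness is required in
expectation and volume is measured as turnover, counting each traded unit once.
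Suppose that each user submits one limit order with a private price and a private
quantity of at most $\bar q$, and that sellers cannot offer more than they hold.
We give a prior-free mechanism in which truthful reporting of both parameters
exactly maximizes expected utility. Every realization clears at one price,
without fees or subsidies, and respects all limit prices and the AMM's reserve
constraint. If $W^\ast$ and $G^\ast$ are the optimal turnover and gains from
trade, the mechanism achieves
\[
 \E[W]\ge W^\ast-42\bar q,
 \qquad
 \E[G]\ge(1-38\bar q/W^\ast)\,G^\ast .
\]
The turnover loss is optimal up to the constant.

We then allow arbitrary demand and supply schedules with diminishing returns on
a grid. For $n$ users, $m$ lots per user and $K$ price ticks, a second mechanism
has the same incentive and clearing properties. Its loss is
$O(\bar q\log(2K)\log(nmK))$ against the optimal turnover in strictly profitable
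trades.

Both changes to the earlier setting are needed. Truthfulness for every seed
forces a square-root loss in turnover. The user-side volume of earlier work
suffers a square-root loss even under truthfulness in expectation and with unit
quantities.
\end{abstract}

\section{Introduction}

Call auctions, electricity markets and blockchain batch exchanges collect orders
and execute them at one price. This treats simultaneous orders alike and removes
the reward for arriving first~\cite{budish}. On a blockchain, an automated market
maker (AMM) can join the batch and supply liquidity at the same
price~\cite{canidio,ramseyer}.

The standard weakness of the format is \emph{demand reduction}
\cite{vickrey,ausubel}. A buyer's last units raise the price of her first units,
so she gains by hiding part of her demand. The problem does not arise when
everyone trades one unit. In that case there are truthful double auctions that
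give up a single trade~\cite{mcafee}, even at one price~\cite{sbba}.

Peng~\cite{peng} asked how much trade a uniform-price batch with an AMM can
retain when quantities are private. His mechanism makes withholding unprofitable
for every random seed, and it retains a polylogarithmic fraction of the optimal
user-side volume $V^\ast$, up to an additive term. Chen and Peng~\cite{chenpeng}
reduced the loss to $O(\sqrt{\bar qV^\ast}+\bar q)$, where $\bar q$ bounds the
order size, and proved that this order is optimal. It may therefore seem that
private quantities separate uniform-price markets from the unit-demand case by a
square-root factor.

We show that they need not. Our starting point is to clear the order book at a
point that is displaced by Laplace noise on the scale of a few orders. One order
then changes the probability of every price by a bounded factor. The usual
argument from differential privacy turns such a bound into approximate
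truthfulness, and needs much more noise to make the error small. Here the bound
gives exact truthfulness. A buyer who withholds one percent of her order gives
up one percent of her surplus at every price, while no price becomes one percent
more likely.

Two obstacles remain. The noise leaves an imbalance, and ordinary ways of
rationing it reward buyers who inflate their orders. Also, a user with several
marginal values may withhold a unit that carries almost none of her surplus, so
the comparison above fails.

\paragraph{Contributions.}
Throughout, users are risk neutral and each has one identity. We measure trade
by \emph{turnover}, the number of units that change hands, and by gains from
trade. Without a pool, turnover is exactly half of user-side volume.

First, we treat limit orders with arbitrary real prices and quantities, assuming
that sellers escrow what they offer. Mechanism $M_1$ is truthful in expectation
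against all joint deviations in price and quantity. It loses at most $42\bar q$
of turnover and at most a $38\bar q/W^\ast$ fraction of the gains from trade
(Theorems~\ref{thm:feas}--\ref{thm:eff}). These are the rates of McAfee's
unit-demand auction. They do not depend on the number of users, the range of
values, or the ratio between order sizes.

Second, we treat arbitrary concave valuations and convex costs on a grid of lots
and ticks. Mechanism $M_2$ is exactly truthful in expectation, clears at one
price, and has polylogarithmic loss against the strictly profitable trades
(Theorem~\ref{thm:sched}). Its main ingredient is a rule that randomly withholds
lots near the margin. A lot is withheld more often when its bid is shaded, and
this cancels exactly what shading saves on the user's other lots.

Finally, we identify the sources of the square-root loss
(Theorem~\ref{thm:lower}). Truthfulness for every seed forces it even without a
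pool. The user-side objective forces it in the presence of a pool, even with
unit quantities and truthfulness only in expectation.

\section{Related Work}

The closest works are those of Peng~\cite{peng} and Chen and
Peng~\cite{chenpeng}, whose pool constraint and order types we use. Their
incentive notion, weak quantity incentive compatibility (WQIC), holds for every
seed but allows users to profit from overstating quantity. Ours holds in
expectation and also rules out profitable overstatement by buyers. Peng shows
that if sellers can sell short at a finite penalty while reporting only a limit
order, then truthfulness in expectation limits volume to an $O(1/\gamma)$
fraction of the optimum. Here $\gamma$ is the ratio of the largest to the
smallest order size. Some restriction or change of bidding language is thus
necessary. Mechanism $M_1$ uses escrow. Mechanism $M_2$ lets a seller declare the
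higher cost of additional units. Chan, Wu and Shi~\cite{chan} and Li, Shi and
Zhang~\cite{trilemma} study users who may submit several orders under different
names, which we do not consider.

Excluding the order that sets the price is the trade-reduction idea of
McAfee~\cite{mcafee}. Segal-Halevi, Hassidim and Aumann~\cite{sbba} combine it
with a lottery to obtain a single price. For users with up to $m$ units and
diminishing returns, their mechanism MUDA~\cite{muda} obtains a
$1-O(m\sqrt{\ln k/k})$ fraction of the gains from trade, where $k$ is the number
of efficient trades. MUDA is truthful for every seed and needs no price grid,
but its two half-markets trade at different prices. Mechanism $M_2$ uses one
price, and its relative loss is $m/k$ up to logarithmic factors. It uses random
sampling, as do \cite{baliga,muda}, but only to restore exact balance.

Other work on uniform-price auctions changes the supply rule or the bidding
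language~\cite{mcadams,khezr}, or shows that uncertainty makes equilibria
efficient in the limit~\cite{feldman}. Laplace noise and its use for approximate
truthfulness come from differential privacy~\cite{dwork,mcsherry}. Diana et
al.~\cite{diana} apply these tools to call auctions. Their auctions are
approximately truthful and leave the operator with inventory. The last step of
$M_2$ removes a tiny incentive error by occasionally running a strictly truthful
rule, a device due to Nissim, Smorodinsky and Tennenholtz~\cite{nst}.

\section{The model}

There are $n\ge2$ users, each publicly a buyer or a seller of one divisible
asset. No user trades more than $\bar q$. We write $a_+=\max\{a,0\}$ and
$a_-=(-a)_+$.

The AMM has reserves $(x_0,y_0)$ of the asset and the numeraire, and their
product may not decrease. Thus it can sell $t>0$ units at price $\pi$ if and
only if $t<x_0$ and $\pi\ge\psi_1(t)$, and it can buy $t>0$ units if and only if
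$\pi\le\psi_1(-t)$, where
\[
 \psi_1(t)=\frac{y_0}{x_0-t},
 \qquad
 \psi_2(t)=\frac{x_0y_0}{(x_0-t)^2}.
\]
The function $\psi_2$ is the marginal price along the constant-product curve.
Fix $\psi\in\{\psi_1,\psi_2\}$. We represent the pool by a public continuum of
orders: it asks $\psi(t)$ for the $t$th unit that it sells and bids $\psi(-t)$
for the $t$th unit that it buys, up to $n\bar q$ units on each side. With either
curve, filling these orders within their limits respects the reserve constraint.
Our positive results hold for both curves and for markets without a pool.

\paragraph{Limit orders.}
A user has a type $(v,q)\in[0,\infty)\times(0,\bar q]$ and reports
$(\hat v,\hat q)$ from the same set. If she trades $z$ units at price $\pi$, her
utility is $v\min\{z,q\}-\pi z$ as a buyer and $(\pi-v)z$ as a seller. Buyers may
report any type. Sellers escrow their offers, so their reports satisfy
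$\hat q\le q$.

\paragraph{Schedules.}
In the second model, each user has $m$ lots of size $\bar q/m$, with marginal
values in $\{0,\ldots,K\}$, measured in ticks per lot. A buyer has values
$w_1\ge\dots\ge w_m$ and obtains utility $\sum_{k\le z}(w_k-\pi)$ from $z$ lots.
A seller has costs $w_1\le\dots\le w_m$ and obtains $\sum_{k\le z}(\pi-w_k)$.
Any schedule of this form may be reported, and we regard each lot as a bid or an
ask. Our mechanism never fills a bid of $0$ or an ask of $K$, so these values
can stand for absent lots.

In this model we cut the pool's orders into lots and round their limits to the
grid in the pool's favor. We assign them to truthful dummy users, who are
counted in $n$; this at most triples $n$. The benchmarks refer to the rounded
book.

\paragraph{Mechanisms and feasibility.}
An outcome consists of a price $\pi$ and a fill for each order. It is
\emph{admissible} if no order is filled beyond its size, all filled bids have
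limit at least $\pi$, all filled asks have limit at most $\pi$, and the two
sides have equal total fills. Every payment is $\pi$ times the fill. An
admissible outcome respects the reserve constraint and is individually rational
(IR) for truthful users. For limit orders and $\psi=\psi_1$, the admissible
outcomes give exactly the feasible IR uniform-price allocations of~\cite{peng}.

A randomized mechanism draws its seed independently of the reports, after they
are submitted. It is \emph{admissible} if every realization is. It is
\emph{truthful in expectation} if truthful reporting maximizes each user's
expected utility, for every profile of the other reports.

\paragraph{Benchmarks.}
Let $Q_B$ and $Q_S$ be the total quantities that users buy and sell. The
\emph{turnover} is $W=\max\{Q_B,Q_S\}$, which is the total fill on either side
when the pool is included. The \emph{user-side volume} of~\cite{peng,chenpeng}
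is $V=Q_B+Q_S$. The \emph{gains from trade} $G$ are the total limit value of the
filled bids minus that of the filled asks. We write $W^\ast,V^\ast,G^\ast$ for
the respective maxima over admissible outcomes.

With $\psi_1$, $W^\ast$ is the largest uniform-price turnover that the reserve
constraint permits. With $\psi_2$, $G^\ast$ is the first-best user surplus net of
the payment that keeps the reserve product constant.

At price $\pi$, the \emph{surplus} per unit of an order with limit $v$ is
$(v-\pi)_+$ for a bid and $(\pi-v)_+$ for an ask. In an admissible outcome, $G$
is the surplus of the filled units. Since $v-v'\le(v-\pi)_++(\pi-v')_+$, we have
\begin{equation}\label{eq:dual}
 \text{total surplus of all orders at price }\pi\ \ge\ G^\ast
 \qquad\text{for every }\pi .
\end{equation}

For schedules, let $\mathcal P=\{\frac12,\frac32,\ldots,K-\frac12\}$. For
$p\in\mathcal P$, let $D(p)$ be the quantity bid above $p$ and $S(p)$ the
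quantity offered below $p$. Our benchmark in that model is
\[
 W^+=\max_{p\in\mathcal P}\min\{D(p),S(p)\}.
\]
This is the largest uniform-price turnover in which every filled lot has
positive surplus. It equals $W^\ast$ whenever no bid equals an ask.

\section{Our mechanisms}

\paragraph{$M_1$: Clearing limit orders.}
Scale quantities so that $\bar q=1$. Sort all bids and asks together by
increasing limit, including those of the pool. Break ties by putting asks first
and then by user index. Lay the orders end to end as half-open intervals, with
lengths equal to their quantities, so that they cover $[0,L)$. We call this the
\emph{book}. Let $B$ be the total bid quantity, and let $S(x)$ be the ask
quantity to the left of position $x$. The bid quantity to the right of $x$ is
then $S(x)+B-x$.

\begin{enumerate}
\item Draw $\xi$ with density $f(\xi)=\frac1{16}e^{-|\xi|/8}$ and cut the book at
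$x=B-\xi$. If $x\notin[0,L)$ or $S(x)<4$, there is no trade.

\item Let $\pi$ be the limit at position $x$. Bids to the right of $x$ and asks
to the left of $x$ are \emph{active}, except that a user whose interval contains
$x$ is entirely inactive.

\item Define
\[
 R(q)=\frac{(2\xi_++12)\,e^{q/2}}{S(x)}.
\]
An active buyer with reported quantity $q$ is filled completely with probability
$1/(1+R(q))$, and otherwise receives nothing. The pool's active bids are filled
in proportion $1/(1+R(0))$.

\item The active asks supply the resulting total pro rata.
\end{enumerate}

The lotteries in Step~3 are coupled by systematic sampling~\cite{madow}. List the
active buyers by nonincreasing quantity, breaking ties by index. Starting from
$0$, give them consecutive half-open intervals whose lengths are their fill
probabilities. Draw $\zeta$ uniformly from $[0,1)$ and fill the buyers whose
intervals meet $\zeta+\mathbb Z$.

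\paragraph{The core auction for schedules.}
We now measure quantities in lots. The core auction determines a price and
tentative fills, which need not balance. Let $H_K=\sum_{t=1}^K1/t$ and
$b=\lceil8mH_K\rceil$.

Rank all lots $1,2,\ldots$ by increasing value. Break ties by putting bids first
and then by user index. A buyer's lots appear in the order $m,\ldots,1$ and a
seller's in the order $1,\ldots,m$. Extend the ranking to all of $\mathbb Z$ with
inert lots, of value $0$ on the left and value $K$ on the right. Let $B$ be the
number of bid lots, which does not depend on the reports. Draw a rank
$r\in\mathbb Z$ with probability
\[
 \mu_r\ \propto\ e^{-|r-B|/b}.
\]
The price $\pi$ is the value of the lot of rank $r$. Bids of higher rank and asks
of lower rank are \emph{active}. Active lots are filled unless they are withheld
by the following rule.

Fix a buyer who reports $(w_1,\ldots,w_m)$. Let $o_j$, for $j\in\mathbb Z$, be the
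value of the $j$th lot in the ranking without her lots. For $1\le t\le K$ let
$c(t)=\max\{j:o_j<t\}$, and define
\[
 \theta_k(t,j)=
 \begin{cases}
 \dfrac{(k-1)\,\mu_{c(t)+m-k+1}}{b\,(t-o_j)}, & c(t)-b<j\le c(t),\\[2mm]
 0, & \text{otherwise},
 \end{cases}
 \qquad
 \Theta_k(w,j)=\sum_{t=w+1}^{K}\theta_k(t,j).
\]
Draw one number $\zeta$ uniformly from $[0,1]$ for this buyer. If the lot of rank
$r$ is the $j$th of the other lots, her active lot $k$ is withheld when
$\zeta\mu_r<\Theta_k(w_k,j)$. If the lot of rank $r$ is her own, none of her lots
is withheld. For a seller, apply the same rule after reversing the ranking and
replacing each value $w$ by $K-w$.

\paragraph{$M_2$: Clearing schedules.}
Set
\[
 \varepsilon=\frac1{4n^2mK^2},\qquad
 \Lambda=\ln\frac{10nK}{\varepsilon},\qquad
 \tau=b\Lambda .
\]
With probability $1/n$, run the \emph{posted-price mode}. Draw a uniform price
$p\in\mathcal P$ and a uniform order of the users, and trade $\min\{D(p),S(p)\}$
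lots at $p$, serving each side in that order. Otherwise run the \emph{main mode}:

\begin{enumerate}
\item Give each user an independent uniform label in $[0,1]$. Consider the rates
$\sigma=2^{-s}/8$ for $s=\lceil\log_2n\rceil,\ldots,0$. Choose the smallest
$\sigma$ for which the users with labels at most $\sigma$ have benchmark
$W^+\ge27\tau$ among themselves. If there is none, there is no trade.

\item These users form the \emph{sample} and do not trade. Users with labels in
$(\sigma,2\sigma]$ form the \emph{buffer}. The others form the \emph{core group}.

\item Let $a^-$ be the $m$th lowest ask and $a^+$ the $m$th highest bid in the
sample; then $a^-<a^+$. \emph{Clamp} all other reports, replacing each bid $w$ by
$\max\{w,a^-\}$ and each ask $w$ by $\min\{w,a^+\}$. Bids now equal to $a^-$ and
asks now equal to $a^+$ are called \emph{boundary lots}.

\item Run the core auction on the core group. If $a^-\le\pi\le a^+$, offer its
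imbalance to the buffer users on the opposite side, in index order. Each takes
as many of the remaining lots as possible, up to her number of non-boundary lots
whose limits accept $\pi$.

\item Cancel all trade if an imbalance remains or a boundary lot has been filled.
\end{enumerate}

Appendix~\ref{app:example} illustrates the withholding rule.

\section{Analysis}

We begin with the feasibility, incentives and efficiency of $M_1$, and then turn
to schedules.

\begin{theorem}[Feasibility and ex-post IR]\label{thm:feas}
Mechanism $M_1$ is admissible.
\end{theorem}

\begin{proof}
Active orders accept $\pi$, and Step~4 balances the two sides. We must check that
the active asks suffice. Write $S=S(x)\ge4$. Let $T$ be the total bid fill and
let $\bar T=\E[T\mid\xi]$. The active bid quantity is at most $S+\xi_+$, so
\[
 \bar T\le\frac{S(S+\xi_+)}{S+2\xi_++12}
 =S-\frac{S(\xi_++12)}{S+2\xi_++12}\le S-2 .
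\]
We bound the rounding error as in~\cite{shmoys}. Let $\phi(t)$ be the quantity of
the buyer whose sampling interval contains $t$, or $0$ if there is none. Since
$\phi$ is nonincreasing and at most $1$, we have
$\sum_{i\ge0}\phi(\zeta+i)\le1+\int_0^\infty\phi$. The left side is the buyers'
fill and the integral is its mean. Hence $T\le\bar T+1\le S-1$. The active ask
quantity is at least $S-1$.
\hfill\qed
\end{proof}

\begin{theorem}[Truthfulness]\label{thm:ic}
For limit orders with escrowed supply, $M_1$ is truthful in expectation.
Moreover, at the true quantity, the true limit price is an optimal report for
every seed.
\end{theorem}

The proof describes a realization by the position of the cut among the other
orders. Let $J(\hat q)$ be a buyer's expected surplus per unit ordered when she
orders $\hat q$ units at her true limit. Truthfulness follows if $\hat qJ(\hat q)$
is nondecreasing and $J(\hat q)$ is nonincreasing. The first property holds
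because $\log f$ varies slowly. The second is more delicate. A larger order moves
the cut toward more supply, and so it could raise the buyer's chance of being
filled. The factor $e^{q/2}$ in $R(q)$ offsets this effect. The details are in
Appendix~\ref{app:ic}.

\begin{theorem}[Constant loss]\label{thm:eff}
On every profile of limit orders with $W^\ast>0$, mechanism $M_1$ satisfies
\[
 \E[W]\ge W^\ast-42\bar q,
 \qquad
 \E[G]\ge\Bigl(1-\frac{38\bar q}{W^\ast}\Bigr)G^\ast .
\]
\end{theorem}

Given $\xi$, every active order has an expected fill rate of
$1-O((1+|\xi|)/W^\ast)$, and inequality~\eqref{eq:dual} converts this into the
bound on gains. Appendix~\ref{app:eff} gives the calculation. Since
$V=2W-|Q_B-Q_S|$ and $V^\ast\le2W^\ast$, the theorem also shows that the expected
user-side loss is at most $84\bar q$ plus the expected quantity traded with the
pool.

For schedules, the central fact is that the core auction is exactly truthful and
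affects only lots close to the margin.

\begin{lemma}[Core auction]\label{lem:core}
The core auction is truthful in expectation. Every withheld lot has rank within
$2b$ of $r$. The numbers of filled bids and filled asks differ by at most
$|r-B|+2b+1$.
\end{lemma}

To see where the rule comes from, suppose that a buyer lowers the bid on her
$k$th lot from $t$ to $t-1$. The expected saving on her first $k-1$ lots is
governed by the term $(k-1)\mu_{c(t)+m-k+1}$. The lower bid also exposes lot $k$
to the additional withholding probabilities $\theta_k(t,j)$. At value $t$ these
cost $\sum_j(t-o_j)\theta_k(t,j)$, which is the same amount. Summing over $t$
produces a harmonic series, so noise of scale $mH_K$ leaves enough probability
for all of these corrections. The proof is in Appendix~\ref{app:core}.

\begin{theorem}[Arbitrary discrete schedules]\label{thm:sched}
In the schedule model, $M_2$ is admissible and truthful in expectation. On every
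profile with $W^+>0$,
\[
 \E[W]\ge W^+-\Delta,
 \qquad
 \E[G]\ge\Bigl(1-\frac{\Delta}{W^+}\Bigr)G^\ast,
\]
where $\Delta$ is $460\tau$ lots, that is,
$\Delta=O(\bar q\log(2K)\log(nmK))$.
\end{theorem}

The buffer absorbs the core auction's imbalance except with probability
$\varepsilon$. The chance of cancellation creates a small incentive to
misreport. Clamping ensures that any misreport that can exploit it is strictly
penalized in the posted-price mode. Appendix~\ref{app:sched} contains the proof.

\section{Why Stronger Requirements Cost a Square Root}

The next theorem shows that the turnover loss of $M_1$ has the right order. It
also shows that neither truthfulness for every seed nor the user-side objective
can be restored.

\begin{theorem}[Lower bounds]\label{thm:lower}
Consider admissible mechanisms for limit orders, with $\bar q=1$ and
$\psi=\psi_1$.
\begin{enumerate}
\item[(a)] If the mechanism is truthful in expectation, then for every integer
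$N\ge1$ there is an instance with no pool, unit quantities and $W^\ast=N$ on
which $\E[W]\le W^\ast-\frac12$.
\item[(b)] Suppose that, for every seed, no buyer gains by understating her
quantity at her true limit. Then there are instances with no pool, quantities in
$\{\frac12,1\}$ and arbitrarily large $W^\ast$ on which
$\E[W]\le W^\ast-\sqrt{W^\ast}/40$.
\item[(c)] If the mechanism is truthful in expectation, then there are instances
with a pool, unit quantities and arbitrarily large $V^\ast$ on which
$\E[V]\le V^\ast-\sqrt{V^\ast}/15$.
\end{enumerate}
\end{theorem}

Part~(b) is the counterpart for turnover of the lower bound of Chen and
Peng~\cite{chenpeng}. We include it so that the two incentive notions are
compared on the same objective. Part~(c) extends their user-side bound to
truthfulness in expectation and to unit quantities. Its cause is unrelated to
demand reduction. User-side volume rewards replacing the pool by a more
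expensive user, and buyers have reason to resist that replacement. The proofs
are in Appendix~\ref{app:lower}.

\section{Conclusion}

For risk-neutral users with escrowed limit orders, a uniform-price batch can
elicit private quantities at the same order of cost as private values alone: a
constant number of orders. For arbitrary discrete schedules with diminishing
returns, demand reduction can be removed at polylogarithmic cost. Neither
mechanism uses fees, subsidies or a prior.

We do not know whether the logarithmic factors or the grid are necessary for
schedules. It is also open whether comparable guarantees are possible with
several assets and one price vector, or when a user can split her order among
several identities.

\appendix

\section{A Concrete Example for the Core Auction}\label{app:example}

Let $m=2$. Consider a buyer with values $K>w_1\ge w_2>0$, and suppose that all
other lots have value $0$ or $K$. Then $c(t)$ is a constant $c$. She reports
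$(w_1,\hat w)$ with $0<\hat w\le w_1$, so her lots have ranks $c+2$ and $c+1$.

If $r\le c$, both lots are active at price $0$. If $r=c+1$, she buys one lot at
price $\hat w$. Otherwise she buys nothing. Without withholding, she would make
$\hat w$ as small as possible. With withholding, her second lot is withheld with
total probability $\mu_{c+1}(H_K-H_{\hat w})$, and her expected utility is
\[
 (w_1+w_2)\Pr[r\le c]+\mu_{c+1}(w_1-\hat w)-\mu_{c+1}w_2(H_K-H_{\hat w}).
\]
Raising the report from $\hat w-1$ to $\hat w$ changes this by
$\mu_{c+1}(w_2/\hat w-1)$. Hence $\hat w=w_2$ is optimal. The part that depends
on her report is proportional to $w_2H_{\hat w}-\hat w$, a discrete form of the
logarithmic scoring rule.

\section{Proof of Theorem~\ref{thm:ic}}\label{app:ic}

Fix a user with type $(v,q)$ and all other reports. Let $[0,L')$ be the book
without her order. In this book, let $p(y)$ be the limit at position $y$, let
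$s(y)$ be the ask quantity to the left of $y$, and let $B'$ be the total bid
quantity. The function $p$ is nonnegative and nondecreasing, and $s$ is
nondecreasing and $1$-Lipschitz. A reported limit $\hat v$ inserts her order at a
point $y^+$ such that $p(y)\le\hat v$ for $y<y^+$ and $p(y)\ge\hat v$ for
$y\ge y^+$.

\medskip\noindent\emph{Buyers.}
If the total ask quantity is below $4$, she never trades. Otherwise let $y^-$ be
the first point with $s(y^-)=4$. She is active exactly when the cut is at some
$y\in[y^-,y^+)$, and the price is then $p(y)$. The density of the event that the
cut is at such a $y$ and she is filled is
\[
 h(y,\hat q)=\frac{f(\xi)}{1+R},
 \qquad
 \xi=B'+\hat q-y,
 \qquad
 R=\frac{(2\xi_++12)e^{\hat q/2}}{s(y)} .
\]
This formula does not involve $\hat v$. Define
\[
 J(\hat q)=\int_{y^-}^{L'}h(y,\hat q)\,(v-p(y))_+\,dy .
\]
A fill gives her $v\min\{\hat q,q\}-p(y)\hat q\le\min\{\hat q,q\}(v-p(y))_+$. Her
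expected utility is therefore at most $\min\{\hat q,q\}J(\hat q)$, with equality
for the truthful report. It suffices to show that $\hat qJ(\hat q)$ is
nondecreasing and $J(\hat q)$ is nonincreasing on $(0,1]$.

The function $h$ is positive and Lipschitz on $[y^-,L']\times[0,1]$, so we may
work with derivatives that exist almost everywhere. Write $\partial_q$ for the
derivative in the second argument. We have $|(\log f)'|=1/8$. Also,
$\partial_q+\partial_y$ annihilates $\xi$. Hence
\[
 \tfrac12\le\partial_q\log R\le\tfrac23,
 \qquad
 (\partial_q+\partial_y)\log R=\tfrac12-\frac{s'(y)}{s(y)}\ge\tfrac14 .
\]
With $\omega=R/(1+R)\in(0,1)$, it follows that
\begin{equation}\label{eq:der}
 -\tfrac18-\tfrac23\le\partial_q\log h\le\tfrac18-\tfrac\omega2,
 \qquad
 (\partial_q+\partial_y)\log h\le-\tfrac\omega4 .
\end{equation}
Since $\frac18+\frac23<1\le1/\hat q$, the product $\hat q\,h(y,\hat q)$ is
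nondecreasing in $\hat q$. So is $\hat qJ(\hat q)$.

For the second property, let $\beta(y)=\min\{1,(y-y^-)/8\}$. We claim that
\begin{equation}\label{eq:flow}
 \partial_qh+\partial_y(\beta h)
 =(1-\beta)\,\partial_qh+\beta\,(\partial_q+\partial_y)h+\beta'h\ \le\ 0 .
\end{equation}
For $y>y^-+8$ we have $\beta=1$ and $\beta'=0$, and the claim follows
from~\eqref{eq:der}. For $y<y^-+8$ we have $s(y)\le12$, so $R\ge1$ and
$\omega\ge1/2$. By~\eqref{eq:der}, both $\partial_qh$ and
$(\partial_q+\partial_y)h$ are then at most $-h/8$, while $\beta'=1/8$. This
proves the claim.

Integrate~\eqref{eq:flow} over $[y^-,a]\times[q_1,q_2]$. As $\beta(y^-)=0$, we get
\[
 \int_{y^-}^{a}h(y,q_2)\,dy-\int_{y^-}^{a}h(y,q_1)\,dy
 \le-\int_{q_1}^{q_2}\beta(a)h(a,t)\,dt\le0 .
\]
Now $(v-p(y))_+=\int_0^v\mathbf 1[p(y)<t]\,dt$, and each set $\{y:p(y)<t\}$ is an
initial interval. Hence $J$ is nonincreasing.

\medskip\noindent\emph{Sellers.}
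Write the cut as $x=y+\hat q$, so that $\xi=B'-y-\hat q$. The seller is active
exactly when $y\in[y^+,L')$ and $s(y)+\hat q\ge4$. In that case the price is
$p(y)$ and $S(x)=s(y)+\hat q$. The other active orders are determined by $y$. Let
$s^\circ(y)\ge s(y)-1$ be the quantity of the other active asks, and let
$\bar T(y,\hat q)$ be the expected bid fill. Her expected utility is
$\int_{y^+}^{L'}g(y,\hat q)(p(y)-v)\,dy$, where
\[
 g(y,\hat q)=\mathbf 1[s(y)+\hat q\ge4]\cdot\bar T(y,\hat q)\cdot
 \frac{\hat q\,f(B'-y-\hat q)}{s^\circ(y)+\hat q}.
\]
Fix $y$ and increase $\hat q$. The indicator does not decrease. Neither does
$\bar T$, because $\xi$ falls and $S(x)$ rises. Where the indicator is $1$, the
last factor has logarithmic derivative at least $1-\frac18-\frac13>0$. Thus $g$
is nondecreasing in $\hat q$. Every report with $\hat q\le q$ therefore yields at
most $\int_0^{L'}g(y,q)(p(y)-v)_+\,dy$, which is the truthful utility.

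\medskip\noindent\emph{A fixed seed.}
On either side, the seed and the true quantity determine $y$. The reported limit
determines only whether the user is active. If she is, it affects neither the
price $p(y)$ nor her fill. The true limit makes her active whenever some limit
does and $p(y)$ is strictly favorable, and never when $p(y)$ is strictly
unfavorable.
\hfill\qed

\section{Proof of Theorem~\ref{thm:eff}}\label{app:eff}

At any price, some cut has all accepting asks on its left and all accepting bids
on its right. The ask quantity to the left of a cut is nondecreasing, the bid
quantity to the right is nonincreasing, and they agree at $x=B$. Hence
$W^\ast\le S(B)$. For the realized cut, $S=S(x)$ therefore satisfies
$S\ge W^\ast-\xi_+$. Put
\[
 \kappa=3.3(\xi_++6),\qquad \eta=\kappa+1+\xi_- .
\]
Since $\E[\xi_+]=\E[\xi_-]=4$, we have $\E[\eta]=38$.

Condition on a value of $\xi$ for which Step~1 does not stop the mechanism. As
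$2e^{1/2}<3.3$, every active bid has expected fill rate at least $S/(S+\kappa)$.
The active bid quantity is at least $S+\xi-1$. Thus
\[
 \bar T\ge\frac{S(S+\xi-1)}{S+\kappa}
 \ge S\Bigl(1-\frac{\eta}{S+\kappa}\Bigr)\ge S-\eta .
\]
The active ask quantity is at most $S$, and $S+\kappa\ge W^\ast$. So every active
order, on either side, has expected fill rate at least $1-\eta/W^\ast$. Every
order with positive surplus at $\pi$ is active. By~\eqref{eq:dual},
\[
 \E[W\mid\xi]\ge W^\ast-\xi_+-\eta,
 \qquad
 \E[G\mid\xi]\ge(1-\eta/W^\ast)\,G^\ast .
\]

These inequalities also hold when Step~1 stops the mechanism, because then
$\eta\ge W^\ast$. Indeed, $x<0$ gives $\xi>B\ge W^\ast$; $x\ge L$ gives
$\xi_-\ge L-B\ge W^\ast$; and $S<4$ gives $W^\ast<4+\xi_+$. Taking expectations
completes the proof.
\hfill\qed

\section{Proof of Lemma~\ref{lem:core}}\label{app:core}

We prove truthfulness for a buyer. The argument uses only that $\mu$ is
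independent of the reports and satisfies $|\log(\mu_{r+1}/\mu_r)|\le1/b$, so it
also applies to sellers after reversal. Fix the other reports. Then $o_j$,
$c(t)$, $\theta_k$ and $\Theta_k$ do not depend on her report.

\medskip\noindent\emph{Filled lots form a prefix.}
For $2\le k<m$ we have $k/(k-1)\ge e^{1/k}\ge e^{1/b}$, and $\theta_1=0$. Hence
$\theta_k(t,j)$ is nondecreasing in $k$. Since her reported values are
nonincreasing, $\Theta_k(w_k,j)$ is nondecreasing in $k$. Her active lots form a
prefix of $1,\ldots,m$, and the withheld lots form a suffix of that prefix.
Consequently, under any report, her utility is the sum over filled lots $k$ of
her true $k$th value minus the price.

\medskip\noindent\emph{Fill probabilities.}
If $\theta_k(t,j)>0$, then $c(t)+m-k+1$ lies in $[j+1,j+b+m-1]$. It is therefore
within $2b$ of $j+i$ for every $0\le i\le m$. The numbers $t-o_j$ are distinct
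integers in $[1,K]$. It follows that
\begin{equation}\label{eq:room}
 \Theta_k(w,j)\le\frac{e^2mH_K}{b}\,\mu_{j+i}\le\mu_{j+i}
 \qquad(0\le i\le m).
\end{equation}
Let her report be $w$, and let $j_k$ be the index of the last other lot that
precedes her lot $k$. Lot $k$ has rank $j_k+m-k+1$. The other lot $j$ has rank
$j+i$ for some $0\le i\le m$. By~\eqref{eq:room}, for $j\le j_k$ the probability
that lot $j$ sets the price and lot $k$ is withheld is exactly $\Theta_k(w_k,j)$.
So lot $k$ is filled with probability $F_k(w_k,j_k)$, where
\[
 F_k(t,J)=\sum_{j\le J}\bigl(\mu_{j+m-k}-\Theta_k(t,j)\bigr).
\]
The function $F_k$ is nondecreasing in $t$ by definition, and in $J$
by~\eqref{eq:room}. For $1\le t\le K$ put $g_k(t)=F_k(t-1,c(t))$. We have
$c(t)\le j_k$ for $t\le w_k$, and $c(t)\ge j_k$ for $t>w_k$. Therefore
\begin{equation}\label{eq:sub}
 g_k(t)\le F_k(w_k,j_k)\quad\text{if }t\le w_k,
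 \qquad
 g_k(t)\ge F_k(w_k,j_k)\quad\text{if }t>w_k .
\end{equation}

\medskip\noindent\emph{Truthful utility.}
Let $U(w)$ be her expected utility when $w$ is both her report and her type. We
claim that
\begin{equation}\label{eq:U}
 U(w)=\sum_{k=1}^m\sum_{t=1}^{w_k}g_k(t).
\end{equation}
Write $\Phi(i)=\Pr[r\le i]$ and $d(t)=|\{k:w_k\ge t\}|$. The price is below $t$
exactly when $r\le c(t)+m-d(t)$. The expected surplus of her active lots is thus
\begin{align}
 \E\sum_k(w_k-\pi)_+
 &=\sum_{t=1}^Kd(t)\,\Phi\bigl(c(t)+m-d(t)\bigr)\notag\\
 &=\sum_{k=1}^m\sum_{t=1}^{w_k}
 \Bigl[\Phi\bigl(c(t)+m-k\bigr)-(k-1)\mu_{c(t)+m-k+1}\Bigr].\label{eq:gross}
\end{align}
The second line follows by telescoping $k\,\Phi(c(t)+m-k)$ over $k\le d(t)$.

The expected surplus withheld from lot $k$ is $A_k(w_k)$, where
$A_k(t)=\sum_j(t-o_j)_+\Theta_k(t,j)$. We have $A_k(0)=0$ and
$\Theta_k(t,j)=\Theta_k(t-1,j)-\theta_k(t,j)$. Hence
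\begin{align*}
 A_k(t)-A_k(t-1)
 &=\sum_{j\le c(t)}\Theta_k(t-1,j)-\sum_{j\le c(t)}(t-o_j)\theta_k(t,j)\\
 &=\sum_{j\le c(t)}\Theta_k(t-1,j)-(k-1)\mu_{c(t)+m-k+1}.
\end{align*}
When we subtract this from the bracket in~\eqref{eq:gross}, the terms with the
factor $k-1$ cancel and $g_k(t)$ remains. This proves~\eqref{eq:U}.

\medskip\noindent\emph{Deviations.}
We finish with the usual subgradient argument~\cite{rochet}. Suppose that type
$w$ reports $\hat w$, and let $\hat z_k$ be the resulting fill probabilities. Her
expected utility is $U(\hat w)+\sum_k\hat z_k(w_k-\hat w_k)$. By~\eqref{eq:sub}
applied to $\hat w$,
\[
 \hat z_k(w_k-\hat w_k)\le\sum_{t=1}^{w_k}g_k(t)-\sum_{t=1}^{\hat w_k}g_k(t).
\]
By~\eqref{eq:U}, her expected utility is at most $U(w)$.

\medskip\noindent\emph{Imbalance.}
If lot $k$ is withheld when the other lot $j$ sets the price, then
$\theta_k(t,j)>0$ for some $t>w_k$. Thus $j_k\le c(t)<j+b\le r+b$, and the rank of
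lot $k$ lies in $(r,r+2b]$. Symmetrically, withheld asks have ranks in
$[r-2b,r)$. The number of bids of rank above $B$ equals the number of asks of
rank at most $B$. The numbers of active bids and active asks therefore differ by
at most $|r-B|+1$. Withholding changes the difference by at most $2b$.
\hfill\qed

\section{Proof of Theorem~\ref{thm:sched}}\label{app:sched}

The posted-price mode is admissible. An uncancelled outcome of the main mode is
balanced. It fills only non-boundary lots, whose values were not changed by
clamping, and their limits accept $\pi$. So $M_2$ is admissible.

We will use that $\Lambda>5$, which gives $\tau\ge5b\ge\max\{m,2b+1\}$.

\medskip\noindent\emph{The good event.}
Fix any reported profile. For a set $Z$ of users, let $D_Z$ and $S_Z$ be its
demand and supply before clamping. Call a realization \emph{good} if
$|r-B|\le\tau$ and
\begin{equation}\label{eq:good}
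 \tfrac12\sigma D(p)-\tau\le D_Z(p)\le2\sigma D(p)+\tau,
 \qquad
 \tfrac12\sigma S(p)-\tau\le S_Z(p)\le2\sigma S(p)+\tau
\end{equation}
for every candidate rate $\sigma$, every $p\in\mathcal P$, and both sets $Z$
defined by the label intervals $[0,\sigma]$ and $(\sigma,2\sigma]$. Here we regard
the offset $r-B$ as drawn in advance.

A sum $Y$ of independent $[0,1]$-valued variables with mean $\nu$ satisfies
$\E e^{Y}\le e^{(e-1)\nu}$ and $\E e^{-Y}\le e^{-(1-1/e)\nu}$. So each of the
events $Y>2\nu+\Lambda$ and $Y<\nu/2-\Lambda$ has probability at most
$e^{-\Lambda}$. Apply this to $D_Z(p)/m$ and $S_Z(p)/m$, noting that
$\tau\ge m\Lambda$. There are at most $n$ rates, and hence at most $8nK$
inequalities in~\eqref{eq:good}. Also $\Pr[|r-B|>\tau]\le2e^{-\Lambda}$. A
realization is therefore good with probability at least $1-\varepsilon$.

\medskip\noindent\emph{Good realizations are not cancelled.}
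Consider a good realization, and let $p^\ast$ attain $W^+$. By~\eqref{eq:good},
the test in Step~1 succeeds at rate $\sigma$ if $\sigma W^+\ge56\tau$, and only if
$\sigma W^+\ge13\tau$. The smallest rate has $\sigma W^+\le m$. Thus a rate is
chosen whenever $W^+\ge448\tau$, and any chosen rate satisfies
\begin{equation}\label{eq:rate}
 13\tau\le\sigma W^+\le112\tau .
\end{equation}
Suppose that a rate is chosen. The sample has at least $5\tau\ge m$ accepting
lots on each side at $p^\ast$. Hence $a^-<p^\ast<a^+$, and clamping does not change
demand or supply at $p^\ast$.

By~\eqref{eq:good}, the core group has demand and supply at least
$(1-4\sigma)W^+-2\tau$ at $p^\ast$. By the monotonicity argument of
Appendix~\ref{app:eff}, it has at least this many bids of rank above $B$, and as
many asks of rank at most $B$. Moving to rank $r$ and withholding removes at most
$\tau+1+2b\le2\tau$ lots from each side. The core auction therefore fills at
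least
\[
 W_0=(1-4\sigma)W^+-4\tau
\]
lots on each side. From $\sigma\le1/8$ and~\eqref{eq:rate} we obtain
$W^+\ge104\tau$ and
\begin{equation}\label{eq:W0}
 \sigma W_0\ge6\tau,
 \qquad W_0\ge0.4\,W^+,
 \qquad W_0\ge W^+-452\tau .
\end{equation}

The sample has fewer than $m\le\tau$ asks below $a^-$. By~\eqref{eq:good}, the
whole market has at most $4\tau/\sigma<W_0$ such asks, and clamping creates no
others. So some active ask has value at least $a^-$, which gives $\pi\ge a^-$.
Every active bid comes after that ask, and ties put bids first. Hence every
active bid has value above $a^-$. Symmetrically, $\pi\le a^+$ and every active ask
has value below $a^+$. In particular, no boundary lot is filled.

Let $p=\max\{\pi,a^-+1\}-\frac12\in\mathcal P$. The bids above $p$ are exactly the
non-boundary bids that accept $\pi$. They include all active bids, so
$D(p)\ge W_0$. By~\eqref{eq:good} and~\eqref{eq:W0}, the buffer holds at least
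$\sigma W_0/2-\tau\ge2\tau$ of them. The same holds for asks. By
Lemma~\ref{lem:core} the imbalance is at most $2\tau$, so the buffer absorbs it.

We conclude that Step~5 cancels with probability at most $\varepsilon$ on every
reported profile.

\medskip\noindent\emph{Truthfulness.}
Consider a buyer with type $w$ and an alternative report $\hat w$; sellers are
symmetric. We first bound her gain in the main mode. Fix the labels. If no rate
below her label passes the test, she does not trade under any report. Otherwise
the three groups, $a^-$ and $a^+$ are all independent of her report. In that case
let $\bar w$ be her clamped true type.

Imagine omitting Step~5. Then the report $w$, which is clamped to $\bar w$,
maximizes the expected utility of type $\bar w$. In the core group this follows
from Lemma~\ref{lem:core}. In the buffer, any offer she receives has a price
$\pi\ge a^-$ and a quantity cap that are independent of her report. Subject to the
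cap, the report $w$ takes all lots with $\bar w_k>\pi$ and none with
$\bar w_k<\pi$.

Utilities are at most $mK$ in absolute value. After averaging over the labels,
restoring Step~5 changes the expected utility of any report by at most
$\varepsilon mK$. So, evaluated with $\bar w$, the report $\hat w$ gains at most
$2\varepsilon mK$. Now evaluate with $w$ instead. The utility of $\hat w$ does not
increase, since $w\le\bar w$. The utility of the truthful report is unchanged,
since no boundary lot is executed. Her gain in the main mode is therefore at most
\[
 2\varepsilon mK=\frac1{2n^2K}.
\]

In the posted-price mode she faces a price and a cap that are independent of her
report, so truthful reporting is optimal in every realization. Call
$p\in\mathcal P$ \emph{liquid} if $S(p)\ge m$. There are two cases.

Suppose that $w$ and $\hat w$ demand the same number of lots at every liquid
price. Whenever $a^-$ is defined, all prices in $\mathcal P$ above $a^-$ are
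liquid. The two reports then have the same clamped form. They give her the same
outcome in the main mode, and the deviation gains nothing.

Suppose instead that their demands differ at a liquid price $p$. With probability
at least $1/(n^2K)$, the posted-price mode runs at $p$ and she is served first.
She then receives exactly her reported demand, and the misreport costs her at
least $1/2$. This expected loss of $1/(2n^2K)$ offsets any gain in the main mode.

\medskip\noindent\emph{Efficiency.}
Both bounds are trivial if $W^+<460\tau$, so assume otherwise. Since $W^+\le nm$,
we have $\varepsilon\le1/n\le\tau/W^+$. By~\eqref{eq:W0},
\[
 \E[W]\ge(1-1/n-\varepsilon)(W^+-452\tau)\ge W^+-454\tau .
\]

For the gains, split an optimal allocation into pairs of one bid lot and one ask
lot, each with nonnegative gains. Let $\sigma_0=112\tau/W^+$, and let $G'$ be the
gains of the pairs whose two owners both have labels above $2\sigma_0$. Then
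\[
 \E[G'\cdot\mathbf 1_{\mathrm{good}}]\ge(1-4\sigma_0-\varepsilon)\,G^\ast .
\]
In a good realization these owners belong to the core group, by~\eqref{eq:rate}.
Clamping changes no surplus at $\pi$, because $a^-\le\pi\le a^+$. Applying
\eqref{eq:dual} to the core group shows that its active lots have total surplus
at least $G'$.

On each side there are at least $W_0$ active lots, and the withheld ones are
among the $2b$ of smallest surplus. They carry at most a fraction
$2b/W_0\le\tau/W^+$ of that side's surplus. Buffer lots have nonnegative surplus.
Therefore
\[
 \E[G]\ge\Bigl(1-\frac1n\Bigr)\Bigl(1-\frac{\tau}{W^+}\Bigr)
 (1-4\sigma_0-\varepsilon)\,G^\ast
 \ge\Bigl(1-\frac{451\tau}{W^+}\Bigr)G^\ast .
\]
\hfill\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\noindent\emph{Part (a).}
Take $N$ buyers of value $2$ and $N$ sellers of cost $1$. Consider the $2N$
profiles obtained by changing one buyer's value to $1$ or one seller's cost
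to~$2$. Each has $W^\ast=N$. Suppose that each has expected loss below $1/2$. Then
the changed user has expected fill above $1/2$, at prices within her changed
limit. By truthfulness, every user in the original profile has expected utility
above $1/2$. These utilities sum to more than $N$, whereas the gains from trade
are at most $N$. This is a contradiction.

\medskip
For the remaining parts, let $k\ge1$ be an integer and $N=16k^2$. There are $N$
\emph{variable} buyers, each of type \emph{low} or \emph{high}. We consider the
profiles with $h$ high buyers, where $|h-N/2|\le k$. Each has at least $N/4$ low
buyers. Let $\delta$ be the largest expected loss on these profiles. For each
$h$, probabilities are taken over the seed and a uniformly random set of $h$ high
buyers. Turning a uniformly random low buyer into a high one gives the
distribution for $h+1$.

\medskip\noindent\emph{Part (b).}
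The low type is $(2,\frac12)$ and the high type is $(2,1)$. Add $k$ buyers of type
$(1,\frac12)$, $3N/4$ sellers of type $(1,1)$, and $N$ sellers of type $(2,1)$.
The variable buyers demand $D_h=(N+h)/2$, and $W^\ast=\max\{D_h,3N/4\}\le N$.

Let $\alpha_h=\Pr[\pi<2]$. Turnover is at most $3N/4$ if $\pi<2$, and at most
$D_h$ otherwise. Hence
\[
 \alpha_{N/2+k}\le2\delta/k,
 \qquad
 \alpha_{N/2-k}\ge1-2\delta/k .
\]
The other buyers take at most $k/2$ units, so the expected unfilled variable
demand is at most $\delta+k/2$. A random low buyer therefore receives nothing
with probability at most $4(2\delta+k)/N$.

Fix the seed, and suppose that she trades a positive amount at a price below $2$.
As a high buyer, she could obtain positive utility by understating her quantity.
She must then obtain positive utility truthfully, so the price remains below $2$.
Thus $\alpha_h-\alpha_{h+1}\le4(2\delta+k)/N$. Summing over the $2k$ steps gives
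\[
 1-\frac{4\delta}{k}\le\frac{8k(2\delta+k)}{N}=\frac\delta k+\frac12 .
\]
Hence $\delta\ge k/10\ge\sqrt{W^\ast}/40$.

\medskip\noindent\emph{Part (c).}
The low type is $(1,1)$ and the high type is $(2,1)$. Add $N$ sellers of type
$(2,1)$ and a pool with reserves $(N^2,N^2-N)$. The pool can sell $N$ units at
price $1$. It sells only above the price $1-1/N$ and buys only below it.

If $\pi\le1$, then $V$ is the buyers' fill, which is at most $N$. If $1<\pi<2$,
then $V\le h$. If $\pi\ge2$, then $V\le2h$. The first and last bounds are
attainable, so $V^\ast=\max\{N,2h\}\le2N$. With $\alpha_h=\Pr[\pi\le1]$, we get
\[
 \alpha_{N/2+k}\le\frac{\delta}{2k},
 \qquad
 \alpha_{N/2-k}\ge1-\frac{\delta}{2k},
 \qquad
 \Pr[1<\pi<2]\le\frac{4\delta}{N}\quad\text{for each }h .
\]
When $\pi\le1$, the unfilled demand is at most the realized loss. So, with $h$
high buyers, a random low buyer has expected fill at least $\alpha_h-4\delta/N$,
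all at prices of at most $1$. A high buyer in her place obtains at least this
much utility by reporting low. By reporting truthfully, she obtains at most
$\alpha_{h+1}+1/N+4\delta/N$ on average. Truthfulness in expectation gives
$\alpha_h-\alpha_{h+1}\le(8\delta+1)/N$. Summing over the $2k$ steps,
\[
 1-\frac\delta k\le\frac\delta k+\frac1{8k}.
\]
Hence $\delta\ge7k/16\ge\sqrt{V^\ast}/15$.
\hfill\qed

\end{document}
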